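# The Stability Constant of Sparse FEONet with Gaussian Weights: Exponential Lower Bounds on the Uniform Planar Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability constant $C_S$, that is, the global Lipschitz constant, of the Sparse FEONet of Ko, Kim and Shin. The weights are independent Gaussians with variance-preserving scaling, and the mesh is the uniform triangulation of a square with $N=n^2$ interior nodes. The known estimate multiplies the norms of the $L$ layers. We show that its exponential dependence on $L$ cannot be removed once the connectivity level $r$ exceeds a constant. For ReLU, softplus, GELU and Swish, such a fixed $r$, and any depth $L=o(n)$, the order of $\log C_S$ is $L\log(2+L^{-1}\log N)$ with probability tending to one. For leaky ReLU we determine the order uniformly in such $r$, provided $4rL<n$. In contrast, a dense ReLU or leaky ReLU network of the same width and depth, with variance-preserving scaling and zero or centered Gaussian biases, has $\log C_S=O(\sqrt{L\log(eL)})$. At fixed depth and connectivity, $C_S$ has order $(\log N)^{L/2}$, which corrects the mesh-independent bound previously stated for Gaussian weights. The exponential bounds come from inputs, chosen as functions of the weights, that steer the activation pattern along a strip of the mesh.

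## 1 Introduction

The finite element operator network (FEONet) [1] learns the map from the data of a PDE to the coefficients of its finite element solution. Dense layers make this expensive on fine meshes. Ko, Kim and Shin [2] therefore proposed Sparse FEONet, in which a neuron reads only the nodes within a prescribed mesh distance. They also argue that this sparsity improves stability. Their theorem [2, Section 4.2] bounds the Lipschitz constant of a network with Gaussian weights by a product of layer norms. For fixed depth $L$, it states the bounds $O(N^{L/2})$ for dense layers and $O(1)$ for sparse ones.

That comparison uses the same variance for both architectures, whereas the usual initialization divides the variance by the number of incoming connections [3]. It also keeps $L$ fixed, although at fixed connectivity the depth must grow if information is to cross a fixed fraction of the domain. The dependence of the constant on $L$ is therefore important.

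For wide dense networks, a product of norms is known to be very pessimistic. The ReLU upper bound of Geuchen et al. [4] is exponential in $L$. Dirksen et al. [5] show that, for scalar output and zero biases, the true dependence is $\sqrt{\log(eL)}$ when the width is much larger than the input dimension. Dick, Feischl and Zehetgruber [6] obtain a depth-independent bound for wide tanh networks, and Hanin and Nica [7] describe the Jacobian at a fixed input. Exponential growth is known in the chaotic regime of large variance [8], and for specially chosen weights in networks with normalization [9]. We know of no such lower bound for random ReLU networks at the variance-preserving scale.

This raises the question of whether the estimate of [2] can likewise be made subexponential in $L$. We show that it cannot. All results below concern the uniform planar mesh with $N=n^2$ nodes, connectivity level $r$, and variance-preserving Gaussian weights.

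First, for $r$ above a constant and $4rL<n$, we prove
$$C_S\ge e^{cL}\quad\text{for leaky ReLU},\qquad C_S\ge e^{cL/r^4-1}\quad\text{for ReLU, softplus, GELU and Swish},$$
with explicit probability bounds and arbitrary biases (Theorems 4.1 and 4.2). Next, we prove a matching upper bound and obtain
$$\log C_S\asymp L\log\Big(2+\frac{\log N}{r^2L}\Big)$$
in this range (Theorem 4.7). For the second group of activations, this last statement assumes that $r$ is fixed and $L=o(n)$. Lastly, for ReLU and leaky ReLU with zero or centered Gaussian biases, we check that the dense network has a subexponential constant. In these cases, at large depth, the sparse network is the less stable of the two.

The main new ingredient is the construction of the inputs. Several tools are borrowed:

- The removal of biases by rescaling follows [5], and the sign symmetrization follows [7].
- The dense comparison counts sign patterns as Cover does [10]; see also [11].
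- Exponential test functions and two-walk second moments are standard for pinned and directed polymers [12, 13].
- Percolation along a flat side of the region of influence goes back to Durrett and Liggett [14].

Section 2 fixes the setting. Section 3 constructs the inputs, Section 4 proves the bounds, and Section 5 discusses their scope. Two auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 The network and its stability constant

Identify the interior nodes with $\{1,\dots,n\}^2$, and write $r$ for the connectivity level $C_\ell$ of [2]. Nodes $x,x'$ are connected when $x'-x$ belongs to the hexagon
$$S=\{s\in\mathbb Z^2:\ |s_1|,\,|s_2|,\,|s_1+s_2|\le r\},\qquad \gamma:=|S|=3r^2+3r+1 .$$
The network is $\mathcal N_L=\Phi_L\circ\dots\circ\Phi_1$, where $\Phi_t(f)=\sigma(W^{(t)}f+b^{(t)})$. Its stability constant is
$$C_S=\sup_{f\ne f'}\frac{\|\mathcal N_L(f)-\mathcal N_L(f')\|_2}{\|f-f'\|_2}.$$

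For $0\le a<1$ put $\sigma_a(u)=\max(u,au)$. We say that $\sigma$ has *type $a$* if it is Lipschitz, with constant $L_\sigma$, and $\lambda^{-1}\sigma(\lambda u)\to\sigma_a(u)$ as $\lambda\to\infty$. ReLU, softplus, GELU and Swish have type $0$. Leaky ReLU has type $a>0$.

The admissible weights are independent centered Gaussians of variance
$$\varsigma^2=\frac{2}{(1+a^2)\gamma}. \tag{1}$$
The biases are arbitrary unless stated otherwise. The positive constants $c,C$ depend only on $\sigma$ and may change from line to line.

### 2.2 Reduction to a positive recursion

Consider the bias-free network on all of $\mathbb Z^2$,
$$H_0=f,\qquad H_t=\sigma_a(W^{(t)}H_{t-1})\quad(t\ge1).$$
Let $z_t=z_t(f)$ be the one-sided derivative of $H_t$ at $f$ in the coordinate direction $e_0$. Put
$$J=\Big\lfloor \frac{n}{4rL+1}\Big\rfloor^2 .$$

**Lemma 2.1.** *Let $\sigma$ have type $a$. If $\mathbb P(\sup_f\|z_L(f)\|_2<\Gamma)\le\varepsilon$, then $\mathbb P(C_S<\Gamma)\le\varepsilon^J$.*

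*Proof.* By induction on the layers, $\lambda^{-1}\mathcal N_L(\lambda f)$ converges to the output of the finite bias-free network with activation $\sigma_a$. The Lipschitz constant of that network is therefore at most $C_S$.

The vector $z_t$ is supported in $[-rt,rt]^2$, so $z_L$ depends only on inputs and weights inside $[-2rL,2rL]^2$. The mesh contains $J$ disjoint translates of this box, and their weights are independent. ∎

Let $Py(x)=\gamma^{-1}\sum_{s\in S}y(x+s)$, and set $y_t=z_t^2$ entrywise. The *direction* of a vector is its normalization, or a fixed unit vector if it vanishes. Let $w_{t,x}=(W^{(t)}_{x,x+s}/\varsigma)_{s\in S}$, a standard Gaussian vector, and let $u_{t,x}$ be the direction of $(z_{t-1}(x+s))_{s\in S}$.

If $z_t(x)=\delta_{t,x}(W^{(t)}z_{t-1})(x)$ with a slope $\delta_{t,x}\in\{a,1\}$, then
$$y_t(x)=\xi_{t,x}\,Py_{t-1}(x),\qquad \xi_{t,x}=\frac{2}{1+a^2}\,\delta_{t,x}^2\,\langle w_{t,x},u_{t,x}\rangle^2 . \tag{2}$$

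### 2.3 Random walks and percolation

Define the strip
$$\Sigma=\{x\in\mathbb Z^2: x_1\in I_0\},\qquad I_0=\mathbb Z\cap(-r/2,r/2].$$
Every column of $S$ has at least $r+1$ points. If $|x_1|<r$, then $x+S$ meets at least $r/2$ columns of $\Sigma$. Hence
$$P\mathbf 1_\Sigma(x)\ge \tfrac17\qquad\text{for }|x_1|<r. \tag{3}$$
For $s$ uniform on $S$, the variables $s_1$, $s_2$ and $s_1+s_2$ have the same variance $\mu$. This and the same column count give
$$\mu\ge\tfrac29r^2,\qquad \mathbb E|s|^2=2\mu,\qquad \mathbb E\langle p,s\rangle^2\ge\tfrac\mu2|p|^2\quad(p\in\mathbb R^2). \tag{4}$$
In the next two lemmas, $r$ exceeds an absolute constant.

**Lemma 2.2.** *Let $X,X'$ be independent walks with transition operator $P$ and arbitrary starting points. During the times $1,\dots,\tau$, let $\nu$ count their meetings and let $Z$ count the visits of $X$ to $\Sigma$. Put $D=\max_{i\le\tau}|X_i-X_0|$. Then, for all $m\ge1$ and $\lambda>0$,*
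$$\mathbb P(\nu\ge m)\le\Big(\frac{C\log(e\tau)}{r^2}\Big)^m,\qquad \mathbb E\exp\Big(\frac{\lambda Z}{\sqrt\tau}+\frac{\lambda D}{r\sqrt\tau}\Big)\le C_\lambda .$$

**Lemma 2.3.** *Let the sites $(j,k)$, with $j\ge1$ and $k\in\mathbb Z$, be randomly open or closed. Suppose that, given the earlier layers, any $m$ prescribed sites of layer $j$ are all closed with probability at most $2(4/5)^m$. Fix an interval of $r+1$ integers. With probability at least $1-e^{-cr}$, there is an infinite sequence $k_0=0,k_1,\dots$ with increments in that interval and with $(j,k_j)$ open for every $j\ge1$.*

## 3 Methodology: Steering the Activation Pattern

For slopes given by independent fair coins, the multipliers in (2) have mean one. We choose the input so that their mean exceeds one on the strip, or on part of it, and equals one elsewhere. This is possible because each new layer sees input nodes that were invisible from the strip at earlier layers. If the input is large enough at those nodes, they decide the new activations.

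### 3.1 Leaky ReLU

**Proposition 3.1.** *Let $0<a<1$. There is an input, depending on the weights, such that $y_t=\xi_t\,Py_{t-1}$ for $t\le L$, where, on an enlarged probability space,*
$$\xi_{t,x}=\frac{2}{1+a^2}\,\delta_{t,x}^2\,g_{t,x}^2 .$$
*The variables $g_{t,x}$ are standard Gaussians. The slope $\delta_{t,x}$ equals $1$ on $\Sigma$ and is uniform on $\{a,1\}$ off $\Sigma$. All these variables are independent.*

*Proof.* Take $f(x)=\theta_xK^{\operatorname{rank}(x)}$ on $[-2rL,2rL]^2$, where $\theta_x=\pm1$, the rank is lexicographic, and $K$ is large. The lexicographically largest point of $S$ is $v=(r,0)$. Since $a>0$, the input at $x+tv$ dominates the preactivation of neuron $(t,x)$ as $K\to\infty$. For the finitely many relevant neurons, the signs of the preactivations therefore satisfy
$$\eta_{0,x}=\theta_x,\qquad \eta_{t,x}=\operatorname{sign}(W^{(t)}_{x,x+v})\,\eta_{t-1,x+v}.$$
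Use this formula to define $\eta$, and hence $\delta$, at all neurons.

The rays $\{(t,x-tv):t\ge0\}$ are disjoint paths covering all neurons, and each meets the strip at most once. If a ray meets it at a time $t\ge1$, choose $\theta_x$ so that $\eta=1$ there. Otherwise take $\theta_x=1$. On each ray one sign is now fixed, while the products of consecutive signs are independent and uniform. Thus $\delta$ has the stated law.

It remains to decouple $\delta$ from the weights. Take independent uniform signs $\zeta_{t,x}$ and set
$$\widehat W^{(t)}_{x,x'}=\zeta_{t,x}W^{(t)}_{x,x'}\zeta_{t-1,x'}.$$
Condition on the signs of the weights along the rays, which determine $\delta$. The corresponding entries of $\widehat W$ have independent uniform signs, because the rays are paths. The other entries remain independent Gaussians. So $\widehat W$ has the law of $W$ and is independent of $\delta$.

With $\delta$ fixed, replacing $W$ by $\widehat W$ changes only the signs of the entries of $z_t$. Now apply (2) to $\widehat W$. ∎

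### 3.2 ReLU

Let $a=0$. A single ray now dies quickly, and an active neuron carries no sign. We instead send signals from whole columns of the input, from the left and from the right, and choose which side dominates.

Put $I_j=I_0+jr$. Given signs $\omega_1,\omega_2,\dots$, list the integers block by block in the order
$$I_0,\ I_{-\omega_1},\ I_{\omega_1},\ I_{-2\omega_2},\ I_{2\omega_2},\ \dots$$
Inside each block, list them by increasing absolute value, with a fixed rule for ties. Let $\rho(k)$ be the position of $k$ in the list, and take
$$f(x)=K^{\rho(x_1)}. \tag{5}$$

Let $S^\pm=\{s\in S:s_1=\pm r\}$, and define
$$U^\pm_{0,x}=1,\qquad U^\pm_{t,x}=\sigma_0\Big(\sum_{s\in S^\pm}W^{(t)}_{x,x+s}U^\pm_{t-1,x+s}\Big).$$
Call $(t,x)$ *switchable* if both vectors $(U^\pm_{t-1,x+s})_{s\in S^\pm}$ are nonzero. This property does not depend on $\omega$.

**Lemma 3.2.** *There are unit vectors $v^\pm_{t,x}$, determined by $W^{(1)},\dots,W^{(t-1)}$ and $\omega_1,\dots,\omega_{t-1}$, with the following properties.*

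1. *Almost surely, for every $\omega$ and all sufficiently large $K$, recursion (2) holds for the input (5) and $t\le L$, with*
$$\delta_{t,x}=\mathbf 1\{\langle w_{t,x},v^{\omega_t}_{t,x}\rangle>0\}.$$
2. *If $x\in\Sigma$ and $(t,x)$ is switchable, then $v^+_{t,x}\perp v^-_{t,x}$.*
3. *For large $r$, each neuron is switchable with probability at least $1-e^{-cr}$.*

*Proof.* (1) We show inductively that, for large $K$,
$$H_t(x)=\sum_{|k-x_1|\le rt}c_{t,x}(k)K^{\rho(k)} .$$
Among the columns $k$ for which $(c_{t-1,x+s}(k))_{s\in S}$ is nonzero, take the one with largest $\rho(k)$. Let $v_{t,x}$ be the direction of this vector, or the fixed unit vector if there is no such column. Almost surely $\langle w_{t,x},v_{t,x}\rangle\ne0$, for all neurons and all finite orderings. Set
$$\delta_{t,x}=\mathbf 1\{\langle w_{t,x},v_{t,x}\rangle>0\},\qquad c_{t,x}(k)=\delta_{t,x}\sum_sW^{(t)}_{x,x+s}c_{t-1,x+s}(k).$$

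We prove at the same time that $c_{t,x}\equiv0$ implies $z_t(x)=0$, which is vacuous at $t=0$. If a leading column exists, the preactivation is nonzero for large $K$ and has the sign of $\langle w_{t,x},v_{t,x}\rangle$. The formulas for $H_t(x)$ and $z_t(x)$ follow, and $c_{t,x}\equiv0$ only when $\delta_{t,x}=0$. If no leading column exists, all incoming values and derivatives vanish by induction, so $H_t(x)=z_t(x)=0$.

The vector $v_{t,x}$ depends only on the earlier weights and on the relative order of the columns in $[x_1-rt,x_1+rt]$. If $x_1\in I_j$, this interval lies in $I_{j-t}\cup\dots\cup I_{j+t}$. Its order involves $\omega_i$ only if it meets both $I_i$ and $I_{-i}$, which requires $i\le t-|j|$. We may therefore define $v^\pm_{t,x}$ as the values of $v_{t,x}$ for $\omega_t=\pm1$.

(2) Let $x\in\Sigma$ and $\omega_t=\pm1$. The column of the interval with largest $\rho$ is $k=x_1\pm rt$. It also has the largest $\rho$ among the columns seen by any ancestor $(j,x')$ with $x_1'\pm rj=k$. By induction, $c_{j,x'}(k)=U^\pm_{j,x'}$ for these ancestors. The other ancestors do not see $k$. If $(t,x)$ is switchable, $v^\pm_{t,x}$ is therefore supported on $S^\pm$, and the two faces are disjoint.

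(3) Fix a sign. Call $(j,x')$ open if its weights on $S^\pm$ have positive inner product with the direction of $(U^\pm_{j-1,x'+s})_{s\in S^\pm}$. These events are independent fair coins. We have $U^\pm_{j,x'}>0$ exactly when an open path with steps in $S^\pm$ leads from $(j,x')$ back to layer $1$. Since $S^\pm$ is a segment of $r+1$ points, Lemma 2.3 applies backwards in time. ∎

We now choose $\omega_t$ after revealing layer $t$. Let $\mathcal F_t$ be generated by the weights and choices through layer $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The two available multiplier fields and their difference are
$$\xi^\pm_x=2\langle w_{t,x},u_{t,x}\rangle^2\,\mathbf 1\{\langle w_{t,x},v^\pm_{t,x}\rangle>0\},\qquad \Delta_x=\xi_x^+-\xi_x^- .$$
Fix a finite set $B\subset\Sigma$ and put $\beta=(12|B|)^{-1/2}$. Using fresh randomness, choose
$$\omega_t=+1\quad\text{with probability}\quad \frac12+\frac12\sin\Big(\beta\sum_{x\in B}\Delta_x\Big). \tag{6}$$
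This defines $\xi_t=\xi^{\omega_t}$ and $y_t$ for all $t\ge1$. The sine is used because its expectations factorize.

Let $\xi^*$ be a field of independent copies of $2\delta g^2$, where $\delta$ is a fair $\{0,1\}$ coin and $g$ is an independent standard Gaussian. Each copy has mean $1$ and second moment $6$.

**Proposition 3.3.** *If $|B|$ exceeds an absolute constant, the following hold.*

1. *For every nonnegative functional $F$, we have $\mathbb E_{t-1}F(\xi_t)\le2\,\mathbb EF(\xi^*)$.*
2. *If $(t,x)$ is switchable for all $x\in B$, then $\mathbb E_{t-1}\xi_{t,x}\ge1+c_1\beta\mathbf 1_B(x)$ for all $x$, where $c_1>0$ is absolute.*
3. *In all cases,* $\mathbb E_{t-1}[\xi_{t,x}\xi_{t,x'}]\le12^{\mathbf 1\{x=x'\}}\exp\big(C\beta(\mathbf 1_\Sigma(x)+\mathbf 1_\Sigma(x'))\big)$.

*Proof.* Condition on $\mathcal F_{t-1}$. The pairs $(\xi^+_x,\xi^-_x)$ are independent over $x$. The symmetry $w_{t,x}\mapsto-w_{t,x}$ shows that each field $\xi^\pm$ has the law of $\xi^*$, and that each $\Delta_x$ is symmetric. Part 1 follows from $F(\xi_t)\le F(\xi^+)+F(\xi^-)$.

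Write $\xi_{t,x}=\frac12(\xi_x^++\xi_x^-)+\frac12\omega_t\Delta_x$. For $x\notin B$ its mean is $1$. For $x\in B$, independence and symmetry give the mean
$$1+\tfrac12\,\mathbb E[\Delta_x\sin\beta\Delta_x]\prod_{x'\in B\setminus\{x\}}\mathbb E\cos\beta\Delta_{x'} .$$
Since $\mathbb E\Delta_{x'}^2\le12$, the product is at least $1-6\beta^2|B|=\frac12$.

When $v^+_{t,x}\perp v^-_{t,x}$, we have $|\Delta_x|=2\langle w_{t,x},u_{t,x}\rangle^2$ on an event of probability $\frac12$. As $\mathbb P(|g|\le\frac12)<0.4$, this gives $\mathbb E\Delta_x^2\ge\frac1{40}$. Hence, for small $\beta$,
$$\mathbb E[\Delta_x\sin\beta\Delta_x]\ge\beta\,\mathbb E\Delta_x^2-\tfrac16\beta^3\,\mathbb E\Delta_x^4\ge c\beta .$$
This proves part 2.

For $x=x'$, part 3 follows from part 1. For $x\ne x'$, the expectation equals
$$1+\tfrac12\,\mathbb E\Big[(\xi_x^+\xi_{x'}^+-\xi_x^-\xi_{x'}^-)\sin\Big(\beta\sum_{x''\in B}\Delta_{x''}\Big)\Big].$$
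Deleting the terms $x,x'$ from the sum makes the last expectation zero. The deletion changes it by at most $C\beta(\mathbf 1_B(x)+\mathbf 1_B(x'))$. ∎

## 4 Theoretical Analysis

### 4.1 Exponential lower bounds

We first show that a gain on the strip outweighs the diffusion of $y_t$ away from it.

**Theorem 4.1 (Leaky ReLU).** *Let $\sigma$ have type $a\in(0,1)$. There are $r_0,c>0$, depending only on $a$, such that for $r\ge r_0$ and $4rL<n$,*
$$\mathbb P\big(C_S\ge e^{cL}\big)\ge1-e^{-cr^2LJ}.$$

*Proof.* Use the input of Proposition 3.1. Then $\mathbb E\xi_{t,x}=1+\alpha\mathbf 1_\Sigma(x)$, where $\alpha=(1-a^2)/(1+a^2)$. Set
$$\psi(x)=e^{-|x_1|/(Ar)},\qquad M_t=\sum_x\psi(x)y_t(x),$$
so that $M_0=1$ and $M_L\le\|z_L\|_2^2$.

For $|x_1|\ge r$, (4) gives $P\psi/\psi=\mathbb E\cosh(s_1/(Ar))\ge1+1/(9A^2)$. For $|x_1|<r$, (3) gives
$$P\big((1+\alpha\mathbf 1_\Sigma)\psi\big)\ge(1-1/A)(1+\alpha/7)\,\psi .$$
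Fix $A$ large in terms of $a$. Since $P$ is symmetric, the conditional mean of $M_t$, given the multipliers of the earlier layers, is at least $(1+1/(9A^2))M_{t-1}$.

Let $Y$ be the ratio of $M_t$ to this conditional mean. Conditionally, $Y=\sum_xq_x\bar\xi_x$, where $q_x\ge0$ and $\sum_xq_x=1$. The $\bar\xi_x$ are independent with mean $1$, and they satisfy $\mathbb E\bar\xi_x^2\le6$ and $\bar\xi_x\ge a^2g_{t,x}^2$. From $\psi\,Py_{t-1}\le3M_{t-1}/\gamma$ we get $q_x\le q:=6/\gamma$. Thus, for $\lambda\ge0$,
$$\mathbb Ee^{-\lambda Y}\le\min\big\{e^{-\lambda+3q\lambda^2},\ (1+2a^2q\lambda)^{-1/(2q)}\big\}.$$
By Markov's inequality,
$$\mathbb P(Y\le1-\varepsilon)\le e^{-\varepsilon^2/(12q)},\qquad \mathbb P(Y\le u)\le(eu/a^2)^{1/(2q)}.$$
The second bound gives $\mathbb EY^{-2p}\le2(e/a^2)^{2p}$ for $p\le1/(8q)$.

Choose $\varepsilon,\kappa>0$ with $(1+1/(9A^2))(1-\varepsilon)\ge e^{3\kappa}$. For $p=c\gamma$ with $c$ small, the Cauchy–Schwarz inequality yields
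$$\mathbb EY^{-p}\le(1-\varepsilon)^{-p}+\sqrt2\,(e/a^2)^pe^{-\varepsilon^2/(24q)}\le3(1-\varepsilon)^{-p}.$$
Hence $\mathbb EM_L^{-p}\le(3e^{-3\kappa p})^L$. For large $r$, this gives $\mathbb P(M_L<e^{\kappa L})\le e^{-\kappa pL}$. Lemma 2.1 completes the proof. ∎

The next theorem includes Swish, the activation used in the experiments of [2].

**Theorem 4.2 (ReLU, softplus, GELU, Swish).** *Let $\sigma$ have type $0$. There are absolute constants $r_0,c>0$ such that for $r\ge r_0$ and $4rL<n$,*
$$\mathbb P\big(C_S\ge e^{cL/r^4-1}\big)\ge1-r^{-J/4}.$$

Only one binary choice per layer is now available. Spread over a piece of the strip of length $\ell$, it produces a gain of order $(r\ell)^{-1/2}$. Confining $y_t$ to scale $\ell$ requires a gain of order $r/\ell$. We therefore take $\ell$ to be a large multiple of $r^3$. The following three lemmas establish the drift, bound the fluctuations, and control the rare layers in which many neurons are inactive. Throughout, $r$ is large.

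Define
$$\Psi(p)=\min\{|p_1|+p_2^2/16,\ |p|+16\}\qquad(p\in\mathbb R^2).$$
The first expression attains the minimum only where $|p_2|\le32$, and the second only where $|p_2|\ge16$. In particular, $\Psi$ is $5$-Lipschitz. Put
$$\ell=Ar^3,\qquad \phi(x)=e^{-\Psi(x/\ell)},\qquad B=\{x\in\Sigma:|x_2|\le33\ell\}.$$
Then $\beta\asymp A^{-1/2}r^{-2}$ and $r/\ell=A^{-1}r^{-2}$. Fix the absolute constant $A$ so that $c_1\beta\ge70r/\ell$. Run the rule (6) with this $B$, and set
$$M_t=\sum_x\phi(x)y_t(x),\qquad \kappa=\frac{r^2}{40\ell^2},\qquad \tau=\lceil5/\kappa\rceil\asymp r^4 .$$
Again $M_0=1$ and $M_L\le\|z_L\|_2^2$.

**Lemma 4.3 (Drift).** *If $(t,x)$ is switchable for all $x\in B$, then $\mathbb E_{t-1}M_t\ge(1+\kappa)M_{t-1}$.*

*Proof.* By Proposition 3.3(2), it suffices to show that
$$P\big((1+c_1\beta\mathbf 1_B)\phi\big)(x)\ge(1+\kappa)\phi(x).$$
Suppose first that $|x_1|<r$ and that the first expression in $\Psi$ attains the minimum at $x/\ell$. Then $P\mathbf 1_B(x)\ge\frac17$ by (3). The left side is at least $(1-8r/\ell)(1+10r/\ell)\phi(x)$, which is enough.

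Otherwise, an expression $\widetilde\Psi$ attaining the minimum is smooth on the convex hull of $(x+S)/\ell$, with bounded derivatives of orders one to three. At $x/\ell$ it satisfies $|\nabla\widetilde\Psi|\ge1$ and $\|\nabla^2\widetilde\Psi\|\le\frac18$. Since $\Psi\le\widetilde\Psi$, Taylor's formula and (4) give
$$\frac{P\phi(x)}{\phi(x)}\ge1+\frac1{2\ell^2}\Big(\frac\mu2-\frac\mu4\Big)-\frac{Cr^3}{\ell^3}\ge1+\frac{r^2}{36\ell^2}-\frac{Cr^3}{\ell^3}\ge1+\kappa .\qquad∎$$

**Lemma 4.4 (Fluctuations).** *For a bounded stopping time $T$, let*
$$R_j=\sum_{i=1}^j\big(M_{T+i}-\mathbb E_{T+i-1}M_{T+i}\big).$$
*Then $\mathbb P(\max_{j\le\tau}|R_j|>M_T/2\mid\mathcal F_T)\le r^{-2/3}$.*

*Proof.* If $M_T=0$, then $R$ vanishes. Otherwise normalize $M_T=1$. By Proposition 3.3(1), the conditional variance of $M_t$ is at most
$$\mathbb E_{t-1}\Big(M_t-\sum_x\phi(x)Py_{t-1}(x)\Big)^2\le10\sum_x\phi(x)^2\big(Py_{t-1}(x)\big)^2 .$$
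Iterate Proposition 3.3(3) to bound the expectation of the right side by an expectation over two independent walks. They start at $x,x'$ with weight $y_T(x)y_T(x')$, and must meet at time $t-T$.

We use the notation of Lemma 2.2, with primes for the second walk. We have $\phi(X_i)\le\phi(x)e^{5D/\ell}$. Summing over the meeting times and using $\sum\phi y_T=1$ gives
$$\mathbb E_TR_\tau^2\le10\sup_{x,x'}\mathbb E_{x,x'}\Big[\nu\,12^\nu\,e^{C\beta(Z+Z')+5(D+D')/\ell}\Big].$$
Both $\beta\sqrt\tau$ and $r\sqrt\tau/\ell$ are bounded by absolute constants. By Cauchy–Schwarz and Lemma 2.2,
$$\mathbb E_TR_\tau^2\le C\sup_{x,x'}\big(\mathbb E_{x,x'}[\nu^2144^\nu]\big)^{1/2}\le Cr^{-1}\sqrt{\log r}.$$
Doob's maximal inequality now gives the claim. ∎

**Lemma 4.5 (No collapse).** *For each $t\ge0$, with probability at least $1-e^{-cr}$,*
$$M_{t+j}\ge\gamma^{-2j}M_t\qquad\text{for all }j\ge1. \tag{7}$$

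*Proof.* Call a neuron open if its multiplier is at least $1$. A copy of $2\delta g^2$ is at least $1$ with probability greater than $\frac15$. By Proposition 3.3(1), Lemma 2.3 applies conditionally on $\mathcal F_t$, in each column, with steps $(0,s_2)$ for $0\le s_2\le r$. So each $(t,x)$ starts an infinite open path, except with conditional probability $e^{-cr}$.

By Markov's inequality, the points that start such a path carry at least half of $M_t$, except with probability $2e^{-cr}$. Expand (2) as a sum over paths. Each step of an open path contributes a factor of at least $1/\gamma$, and reduces $\phi$ by a factor of at most $2$. Thus $M_{t+j}\ge\frac12(2\gamma)^{-j}M_t\ge\gamma^{-2j}M_t$. ∎

*Proof of Theorem 4.2.* Call a time $t$ *exceptional* if (7) fails, or if $(t+1,x)$ is not switchable for some $x\in B$. Since $|B|=O(r^4)$, Lemmas 3.2 and 4.5 bound the probability of this by $e^{-2c_2r}$, for some $c_2>0$. Except with probability $2e^{-c_2r}$, we therefore have
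$$\text{time $0$ is not exceptional, and at most $(L+1)e^{-c_2r}$ times in $[0,L]$ are.} \tag{8}$$

Divide $[0,L]$ into consecutive stages. A stage beginning at $T$ ends at the first $t>T$ such that $M_t<M_T/2$, or $t=T+\tau$, or $t=L$. Say that it *fails* if $|R_j|>M_T/2$ at some step of the stage. Let $F_i$ count the failures among the first $i$ stages, with no failures after time $L$.

Put $\lambda=r^{1/3}$. By Lemma 4.4, $\lambda^{F_i}e^{-i/\lambda}$ is a nonnegative supermartingale starting at $1$. If $F_i\ge i/\lambda$ for some $i\ge1$, its value is at least $(\lambda/e)^{F_i}\ge\lambda/e$. Hence, except with probability $er^{-1/3}$,
$$F_i<r^{-1/3}\,i\qquad\text{for all }i\ge1. \tag{9}$$

Assume (8) and (9). Then every $M_t$ is positive. Let $m\ge L/\tau$ be the number of stages. Call a stage *clean* if it contains no exceptional time, endpoints included. We bound the change in $\log M$ in three cases.

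*Clean stages that do not fail.* Throughout such a stage, Lemma 4.3 gives
$$M_{T+j}\ge\tfrac12M_T+\kappa\sum_{i=0}^{j-1}M_{T+i}.$$
Unless it is cut off at $L$, the stage therefore lasts $\tau$ steps and ends with $M_{T+\tau}\ge(\frac12+\frac{\kappa\tau}2)M_T\ge3M_T$. It gains at least $1$. A stage cut off at $L$ loses at most $\log2$.

*Clean stages that fail.* Just before the last step we have $M\ge M_T/2$, and (7) holds at that time. The loss is at most $\log(2\gamma^2)$. There are fewer than $r^{-1/3}m$ such stages.

*Stages that are not clean.* Each exceptional time belongs to at most two stages, so there are at most $4\tau e^{-c_2r}m$ of these. A maximal run of them begins at time $0$ or at the end of a clean stage. In either case (7) holds at its beginning. The run therefore loses at most $2\tau\log\gamma$ per stage.

As $r\to\infty$, the last two cases account for $o(m)$ stages and a total loss of $o(m)$, uniformly in $L$. For large $r$,
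$$\log M_L\ge\frac m2-2\ge\frac{L}{2\tau}-2$$
with probability at least $1-r^{-1/4}$. By Lemma 3.2, the realized sequence $\omega$ gives an actual input with $\|z_L\|_2\ge e^{L/(4\tau)-1}$. Apply Lemma 2.1. ∎

In particular, fix $r\ge r_0$ and take $L=\lfloor(n-1)/(4r)\rfloor$. With probability at least $1-r^{-1/4}$, the stability constant is then at least exponential in the inverse mesh size.

### 4.2 The order of the stability constant

At small depth, the main contribution comes from rare regions with large weights. Put
$$\Lambda=\frac{\log N}{\gamma L}.$$

**Proposition 4.6.** *Let $\sigma$ have type $a\in[0,1)$, and let $r,L\ge1$.*

1. *With probability at least $1-1/N$, we have $C_S\le\big(90L_\sigma\sqrt{1+\Lambda}\big)^L$.*
2. *If $\Lambda\ge4$, then $C_S\ge(\Lambda/2)^{L/2}$ with probability tending to one as $n\to\infty$, uniformly in $r$ and $L$.*

*Proof.* (1) Cut the nodes into $r\times r$ cells, smaller at the boundary. Each cell interacts with at most nine cells. For two inputs, let $d_t(Q)$ be the norm on the cell $Q$ of the difference of their outputs at layer $t$. Then
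$$d_t(Q)\le L_\sigma\sum_{Q'}\|W^{(t)}_{QQ'}\|\,d_{t-1}(Q').$$
At most $9^L$ cell paths start or end at a given cell. The Schur test and the arithmetic–geometric mean inequality give
$$C_S\le(9L_\sigma)^L\max_{Q_0,\dots,Q_L}\Big(\frac1L\sum_{t=1}^L\|W^{(t)}_{Q_tQ_{t-1}}\|^2\Big)^{L/2}.$$
Using two $\frac14$-nets, a block norm is at most twice the maximum of $81^{r^2}$ centered Gaussians of variance at most $2/\gamma$. Hence
$$\mathbb E\exp\big(\gamma\|W^{(t)}_{QQ'}\|^2/32\big)\le\sqrt2\cdot81^{r^2}\le e^{2\gamma}.$$
The blocks on a path are independent, and there are at most $N9^L$ paths. Except with probability $1/N$, every sum above is therefore at most $96L(1+\Lambda)$. Finally, $9\sqrt{96}<90$.

(2) By homogeneity, $z_L(0)$ is the output $H_L$ for the input $e_0$. For this input, the preactivation of neuron $(t,0)$ is $\varsigma\,\|H_{t-1}|_S\|_2\,g_t$, with independent standard Gaussians $g_t$. Put $u=\sqrt{\log N/(2L)}\ge2$. If every $g_t\ge u$, then
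$$\|H_L\|_2\ge(\varsigma u)^L\ge(\Lambda/2)^{L/2}.$$
This event has probability at least $e^{-Lu^2}=N^{-1/2}$. Since $4rL+1\le\log N$, we have $J\ge\lfloor n/\log N\rfloor^2$. Lemma 2.1 bounds the failure probability by $\exp(-JN^{-1/2})\to0$. ∎

**Theorem 4.7 (Sharp order).** *Let $\sigma$ have type $a\in[0,1)$, let $r\ge r_0(a)$, and let $n\to\infty$. With probability tending to one,*
$$c_*\,L\log(2+\Lambda)\ \le\ \log C_S\ \le\ C\,L\log(2+\Lambda)$$
*in each of the following cases:*

1. *$a>0$ and $4rL<n$, with $c_*=c$;*
2. *$a=0$, $r$ is fixed and $L=o(n)$, with $c_*=cr^{-4}$.*

*Proof.* Proposition 4.6 gives the upper bound, and also the lower bound when $\Lambda\ge4$. Suppose that $\Lambda<4$, so that $\log(2+\Lambda)\le\log6$.

In case 1, apply Theorem 4.1 and note that $r^2LJ\ge rL\sqrt J\ge n/10$. In case 2, we have $L>\log N/(4\gamma)\to\infty$ and $J\to\infty$, so Theorem 4.2 applies. ∎

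**Remark 4.8.** For any fixed $r,L\ge1$, Proposition 4.6 gives $C_S\asymp(\log N)^{L/2}$ with probability tending to one. Multiplying all weights by $\lambda>0$ multiplies both bounds by $\lambda^L$, so this holds for every fixed variance. The $O(1)$ assertion in [2, Section 4.2] thus fails for Gaussian weights with these activations. Its proof treats the largest weight as bounded. For uniformly bounded weights and fixed depth, that proof is valid.

### 4.3 Comparison with dense networks and with fixed inputs

We finish by checking that the exponential growth is caused by locality and not by the scaling (1). The arguments here are standard, and we make no claim that the dense bound is optimal.

**Proposition 4.9.** *Let $\sigma=\sigma_a$. Let the biases be zero, or i.i.d. centered Gaussians independent of the weights.*

1. *For the dense network of width $N$ with weight variance $2/((1+a^2)N)$, with probability at least $1-e^{-N}$,*
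$$\log C_S\le C\sqrt{L\log(eL)}.$$
2. *For the sparse network and deterministic inputs $f,f'$,*
$$\mathbb E\|\mathcal N_L(f)-\mathcal N_L(f')\|_2^2\le\|f-f'\|_2^2 .$$

*Proof.* (1) By the rescaling in Lemma 2.1, it suffices to treat biases of positive variance. For a sign pattern $\eta\in\{\pm1\}^{NL}$, freeze the slopes according to $\eta$. Let $G_\eta$ be the Jacobian of the resulting affine network. Call $\eta$ *realized* if, at some input, its preactivations are nonzero with signs $\eta$. Almost surely, almost every input has no zero preactivation. Hence $C_S$ is at most the maximum of $\|G_\eta\|$ over realized patterns.

Fix $\eta$. Negating the bias and the incoming and outgoing weights of one neuron preserves the law of the parameters and the norm $\|G_\eta\|$. In the frozen network, it negates exactly one preactivation. A family of $NL$ affine functions on $\mathbb R^N$ has at most $\sum_{i\le N}\binom{NL}{i}\le(eL)^N$ strict sign patterns. So at most $(eL)^N$ of the $2^{NL}$ combinations of these negations make $\eta$ realized. Averaging over the negations and summing over $\eta$ gives
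$$\mathbb EC_S^{2p}\le(eL)^N\,\mathbb E\|G\|^{2p},$$
where $G$ has independent uniform slopes, independent of the weights.

For a unit vector $v$, the variable $\|Gv\|^2$ is distributed as a product of $L$ independent averages $Y$. Each averages $N$ independent copies of a mean-one variable $\xi$ with $0\le\xi\le2g^2$. For $0<\lambda\le\frac18$,
$$\mathbb EY^{\lambda N}\le\mathbb Ee^{\lambda N(Y-1)}\le e^{C\lambda^2N}.$$
A $\frac12$-net of the sphere now yields
$$\mathbb E(C_S/2)^{2\lambda N}\le(5eL)^Ne^{C\lambda^2NL}.$$
Take $\lambda=\frac18\sqrt{\log(eL)/L}$ and apply Markov's inequality.

(2) The difference quotients of $\sigma_a$ at $(u,u')$ and at $(-u,-u')$ lie in $[a,1]$ and sum to $1+a$. Their squares therefore sum to at most $1+a^2$. By the symmetry of each neuron's parameters and (1), its mean squared output difference is at most $1/\gamma$ times the sum of its squared input differences. Each node feeds at most $\gamma$ neurons. Sum over the neurons and iterate. ∎

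Part 2 shows that, for these activations and biases, sensitivity tests with inputs drawn independently of the weights do not reveal the growth of $C_S$.

## 5 Concluding Remarks

On the uniform planar mesh, with variance-preserving Gaussian weights and connectivity above a constant, the stability estimate for Sparse FEONet cannot be made subexponential in the depth. Theorem 4.7 determines the order of $\log C_S$ in the stated ranges. The obstruction is the finite speed of propagation, which lets the input control new activations at every layer.

The results concern the worst case over all inputs, as the stability theorem of [2] does. Our inputs depend on the weights and have entries of very different sizes. For ReLU and leaky ReLU with zero biases they can be scaled into any neighborhood of the origin; otherwise they may be large. We make no claim about trained networks or about smooth families of loads.

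We have not computed $r_0$, and the exponential bounds do not address small connectivity levels such as $r=1$. It also remains open whether the rate $r^{-4}$ for ReLU can be made independent of $r$, and how $C_S$ behaves once $4rL\ge n$.

## References

[1] J. Y. Lee, S. Ko, Y. Hong. Finite element operator network for solving elliptic-type parametric PDEs. *SIAM J. Sci. Comput.* 47 (2025), C501–C528.

[2] S. Ko, J. Kim, D. Shin. Sparse FEONet: a low-cost, memory-efficient operator network via finite-element local sparsity for parametric PDEs. arXiv:2601.00672.

[3] K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. *ICCV*, 2015.

[4] P. Geuchen, D. Stöger, T. Telaar, F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356.

[5] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

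[6] J. Dick, M. Feischl, F. Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526.

[7] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

[8] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. arXiv:1606.05340.

[9] A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775.

[10] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14 (1965), 326–334.

[11] B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.

[12] G. Giacomin. *Random Polymer Models*. Imperial College Press, 2007.

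[13] E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123 (1989), 529–534.

[14] R. Durrett, T. M. Liggett. The shape of the limit set in Richardson's growth model. *Ann. Probab.* 9 (1981), 186–193.

[15] R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.* 12 (1984), 999–1040.

## Appendix

*Proof of Lemma 2.2.* For large $r$, the square $\mathbb Z^2\cap[-r/2,r/2]^2$ contains at least a quarter of $S$. Each step may therefore be drawn uniformly from this square with probability $\frac14$, and from another law otherwise. The sum of $m\ge1$ square steps has independent coordinates, each with atoms of size at most $C/(r\sqrt m)$.

Among steps $2,\dots,i$, at least $i/8$ are square steps, except with probability $Ce^{-ci}$. On that exceptional event, the first step still bounds every atom by $1/\gamma$. Uniformly in the starting point, we obtain
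$$\sup_x\mathbb P(X_i=x)\le\frac{C}{r^2i},\qquad \mathbb P(X_i\in\Sigma)\le\frac{C}{\sqrt i}.$$
The first bound shows that two walks meet within $\tau$ steps with probability at most $Cr^{-2}\log(e\tau)$. The strong Markov property gives the estimate for $\nu$.

For the exponential moment, we treat $Z$ and $D$ separately by Cauchy–Schwarz. Put $\theta=e^{2\lambda/\sqrt\tau}-1\le C_\lambda/\sqrt\tau$. Expanding the product and using the Markov property gives
$$\mathbb E\prod_{i\le m}\big(1+\theta\mathbf 1_\Sigma(X_i)\big)\le\sum_{j\ge0}(C\theta\sqrt m)^j\le2\qquad\text{for }m\le c_\lambda\tau .$$
Splitting $[1,\tau]$ into $O_\lambda(1)$ such intervals bounds $\mathbb Ee^{2\lambda Z/\sqrt\tau}$. For $\tau<1/c_\lambda$ this bound is trivial. Finally, the maximal form of Hoeffding's inequality gives $\mathbb P(D\ge ur\sqrt\tau)\le4e^{-u^2/4}$, which bounds the other factor. ∎

*Proof of Lemma 2.3.* Put $q=\lfloor r/4\rfloor$. After a shear, the interval of increments contains $[-2q,2q]$. For $i\equiv j\pmod 2$, let block $(j,i)$ consist of the sites $(j,k)$ with $iq\le k<(i+1)q$. Every site of this block can step to every site of the blocks $(j+1,i\pm1)$.

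Call a block closed if all its sites are closed. By conditioning layer by layer, any $m$ prescribed blocks are all closed with probability at most $\varepsilon^m$, where $\varepsilon=2(4/5)^q$.

We use the contour count for oriented site percolation [15, Section 10]. If only finitely many blocks can be reached from $(0,0)$ through blocks that are not closed, they are enclosed by a contour of some length $m\ge4$. There are at most $3^m$ such contours, and each requires at least $m/4$ specified blocks to be closed. The failure probability is therefore at most
$$\sum_{m\ge4}3^m\varepsilon^{m/4}\le e^{-cr}$$
for large $r$. ∎
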